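\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}

\title{Staircase patterns and stable completion of low rank matrices:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cosse introduced sampling patterns made of $r$ staircase walks and stated that, on these patterns, the sum-of-squares hierarchy completes generic rank-$r$ matrices exactly and stably, at a level proportional to the number of steps. We give a precise form of this statement and a short self-contained proof. The walks contain a chain of fully observed $(r+1)\times r$ blocks, and along this chain the rank constraints are linear. As a result, level $4r+1$ suffices for any number of steps.
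\end{abstract}

\section{Introduction}

Let $X_0$ be a real $m\times n$ matrix of rank $r$ whose entries are revealed only on a set $\Omega\subset[m]\times[n]$. The completion problem asks for the other entries. It arises in recommender systems and in structure from motion, among other places. One can view $\Omega$ as the edge set of a bipartite graph on the rows and columns, or as a set of points of the square lattice.

Recovery guarantees are mostly of two kinds, to which we return in Sections~\ref{random} and~\ref{algebraic}.
\begin{itemize}
\item If $\Omega$ is random or an expander and $X_0$ is incoherent, a convex program recovers $X_0$~\cite{CT,BJ}.
\item If $X_0$ is only assumed generic, uniqueness is a property of the graph, which can be studied by algebraic and combinatorial means~\cite{KTT,PBN,SC}.
\end{itemize}

\section{Main contributions}

Our subject is the main result of Cosse~\cite[Proposition 2]{Cosse}, which gives a convex guarantee under hypotheses of the second kind.

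\begin{theorem}\label{main}
Fix $r\ge2$ and let the graph of $\Omega$ be isomorphic to a $C(r)$-graph with $\kappa$ steps. Then a generic matrix of rank $r$ is recovered uniquely and stably from its entries on $\Omega$ at level $O(\kappa)$ of the sum-of-squares hierarchy.
\end{theorem}

A $C(r)$-graph consists of $r$ nested staircases, together with segments that make up for their overlaps. The argument in~\cite{Cosse} fills the regions between the staircases one rectangle at a time. It treats several shapes of region separately, lets the degree grow as it proceeds, and refers to~\cite{CD} for stability.

We avoid this filling. Consider the $r$ rows in which the staircases cross a vertical line. As the line moves to the right, these rows can be exchanged one at a time, and each exchange takes place inside a fully observed block (Lemma~\ref{sweep}). Each block gives a linear relation between rows, and linear relations can be chained without raising the degree (Lemma~\ref{link}). This proves the theorem at level $4r+1$ (Proposition~\ref{general}). The same lemma gives the rank 2 result of~\cite{Cosse} on circuits (Proposition~\ref{ranktwo}).

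The definition of a $C(r)$-graph in~\cite{Cosse} is partly informal and has to be interpreted. Section~\ref{compare} states our reading and shows that it implies our hypotheses. It also shows that the theorem is false under the other natural reading of the connection condition of~\cite{Cosse}.

\subsection{Main results}

\subsubsection{Mathematical preliminaries}

We call $X_0$ \emph{generic} if all its $r\times r$ minors are nonzero. This excludes a proper algebraic subset of the matrices of rank $r$. Write $X_0=UV^\intercal$ with $U$ of size $m\times r$. For every set $I$ of $r$ rows, the submatrix $U_I$ is then invertible. Permuting rows and columns does not affect recovery, so isomorphisms of graphs play no further role.

Positions are written (row, column), with $(1,1)$ at the top left. We write $p\succ q$ when $p$ is strictly above and strictly to the right of $q$.

\begin{definition}
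A \emph{staircase} is a lattice walk from $(1,1)$ to $(m,n)$ that moves east or south. Its \emph{runs} are its maximal straight pieces. A change from east to south is a \emph{right turn}, and a change from south to east is a \emph{left turn}. A \emph{step} is a horizontal run followed by a vertical run.
\end{definition}

\subsubsection{Sums-of-squares}

Let $X$ be a matrix of indeterminates and put $Y=X-X_0$. The constraints of the problem are the $Y_p$ with $p\in\Omega$ and the minors of $X$ of order $r+1$. Let $\I_t$ be the linear span of the products $X^\alpha g$ of degree at most $t$, where $g$ is a constraint. A position $p$ is \emph{known in degree $t$} if $Y_p\in\I_t$. Observed positions are known in degree $1$. If all positions are known in some degree, $X_0$ is the only completion of rank at most $r$.

Level $t$ of the hierarchy (see~\cite{Laurent}) optimizes over linear functionals $\LL$ on the polynomials of degree at most $2t$. The moment matrix of $\LL$ is $M=(\LL(X^{\alpha+\beta}))_{|\alpha|,|\beta|\le t}$. Given data with $|b_p-(X_0)_p|\le\varepsilon$ for $p\in\Omega$, we minimize the trace, as in~\cite{Cosse,CD}:
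\begin{equation}\label{sdp}
\begin{aligned}
\text{minimize }\ &\Tr M\\
\text{subject to }\ &\LL(1)=1,\quad M\succeq0,\\
&\LL(X^\alpha g)=0&&\text{for all minors $g$ of order $r+1$},\\
&|\LL(X^\alpha(X_p-b_p))|\le\varepsilon\Tr M&&\text{for all }p\in\Omega .
\end{aligned}
\end{equation}
Here $\alpha$ takes all values for which the degree is at most $2t$. The estimate of $X_0$ is $(\LL(X_p))_p$, which is part of the first column of $M$. Evaluation at $X_0$ has moment matrix $M_0=v_0v_0^\intercal$, where $v_0=(X_0^\alpha)_{|\alpha|\le t}$.

We say that $X_0$ is \emph{recovered exactly and stably at level $t$} if all minimizers satisfy $\|M-M_0\|_F\le\gamma\varepsilon$, with $\gamma$ independent of $b$ and of $\varepsilon\ge0$.

\begin{lemma}\label{stable}
If every position is known in degree $t$, then $X_0$ is recovered exactly and stably at level $t$.
\end{lemma}

\begin{proof}
Every moment $\LL(X^\alpha)$ is an entry of $M\succeq0$, so it is at most $\Tr M$ in absolute value. Hence evaluation at $X_0$ is feasible, and minimizers exist by compactness. A minimizer has $\Tr M\le\|v_0\|^2$, and therefore $|\LL(X^\alpha Y_p)|\le2\varepsilon\|v_0\|^2$ for $p\in\Omega$. So $\LL(f)=O(\varepsilon)$ for each fixed $f\in\I_{2t}$.

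For $|\alpha|\le t$, the polynomial $X^\alpha-X_0^\alpha$ is a combination of the $Y_p$ with coefficients of degree less than $t$, so it lies in $\I_{2t}$. The first column $v$ of $M$ thus satisfies $\|v-v_0\|=O(\varepsilon)$. Since $\LL(1)=1$, the Schur complement gives $M-vv^\intercal\succeq0$, whence
\[
\|M-vv^\intercal\|_F\le\Tr M-\|v\|^2\le\|v_0\|^2-\|v\|^2\le2\|v_0\|\,\|v-v_0\|.
\]
In particular $\|v\|\le\|v_0\|$, so $\|vv^\intercal-M_0\|_F$ obeys the same bound.
\end{proof}

From now on $X_0$ is generic. Two sets $I,I'$ of $r$ rows are \emph{linked in degree $t$} if they are equal, or if $(I\cup I')\times J$ is known in degree $t$ for some set $J$ of $r$ columns.

\begin{lemma}\label{link}
Let $I_0,\dots,I_N$ be sets of $r$ rows, each linked to the next in degree $t$, and let $R$ be their union. If $r$ positions of $R\times\{j\}$ are known in degree $t$, then all of $R\times\{j\}$ is known in degree $t+r$.
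\end{lemma}

\begin{proof}
Let $x$ be column $j$ of $X$, and write $\equiv$ for congruence modulo the linear space $\I_{t+r}$. For a set $I$ of $r$ rows, put $x^I=UU_I^{-1}x_I$. This is the combination of the columns of $X_0$ that agrees with $x$ on $I$. Since $x^{I'}-x^I=UU_{I'}^{-1}(x-x^I)_{I'}$,
\begin{equation}\label{interp}
x\equiv x^I\text{ on }I'\quad\Longrightarrow\quad x^{I'}\equiv x^I .
\end{equation}
Let $I,I'$ be linked through $J$, let $i\in I'\setminus I$, and put $K=I\cup\{i\}$. Then
\[
0\equiv\det\big[X_{K,J}\ \ x_K\big]\equiv\det\big[(X_0)_{K,J}\ \ x_K\big]=\pm\det (X_0)_{I,J}\cdot(x_i-x^I_i).
\]
Indeed, the first determinant is zero or, up to sign, a constraint. Replacing its entries in $K\times J$ by their values, one at a time, changes it by elements of $\I_t$ multiplied by polynomials of degree at most $r$. The last equality is Schur's formula.

Thus $x\equiv x^I$ on $I'$. By~\eqref{interp}, $x^{I_0}\equiv\dots\equiv x^{I_N}$, so $x\equiv x^{I_0}$ on $R$. Now let $I\subset R$ be $r$ rows in which column $j$ is known in degree $t$. By~\eqref{interp} again, $x^{I_0}\equiv x^I\equiv UU_I^{-1}(X_0)_{I,j}$, and this last vector is column $j$ of $X_0$.
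\end{proof}

\begin{corollary}\label{block}
Let $R\times C$ be known in degree $t$, with $|R|,|C|\ge r$. If $r$ positions of $R\times\{j\}$ are known in degree $t$, then $R\times\{j\}$ is known in degree $t+r$. The same holds with rows and columns exchanged.
\end{corollary}

\begin{proof}
Any two sets of $r$ rows of $R$ are linked. For the last sentence, transpose.
\end{proof}

\subsubsection{Rank 2 case}

This section is not needed for the general case. Let $\Gamma_0\subset\Omega$ be a self-avoiding lattice circuit that meets every row and every column. A \emph{cut} of a circuit is a horizontal or vertical chord from a reflex vertex that splits a rectangle off the enclosed polygon. It is \emph{admissible} if $\Omega$ contains a perpendicular translate of the chord other than the one on the opposite side of the rectangle. Let $\Gamma_{\ell+1}$ be obtained from $\Gamma_\ell$ by a round of admissible cuts. In the terminology of~\cite{Cosse}, the reflex vertices are \emph{at most $L$-removable} if $\Gamma_L$ is a rectangle. The level given there is of the order of the larger of $L$ and the number of reflex vertices.

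\begin{proposition}\label{ranktwo}
If the reflex vertices of $\Gamma_0$ are at most $L$-removable, every generic matrix of rank $2$ is recovered exactly and stably at level $2L+5$.
\end{proposition}

\begin{proof}
Suppose $\Gamma_\ell$ is known in degree $t$, and take an admissible cut, say $\{a\}\times J$. The opposite side and the translate give two rows known on $J$, and the ends of the chord lie on $\Gamma_\ell$. By Corollary~\ref{block}, the chord is known in degree $t+2$. Hence the polygon is covered by rectangles whose boundaries are known in degree $2L+1$. By the same corollary, the whole polygon is known in degree $2L+3$.

The unit squares of the polygon are connected through their edges, and they meet every row and column. Two squares with a common edge have linked pairs of rows. So Lemma~\ref{link} applies to every column with $R=[m]$, and Lemma~\ref{stable} concludes.
\end{proof}

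\subsubsection{General case}

Let $r\ge2$ and let $\omega_1,\dots,\omega_r$ be staircases, with union $W\subset\Omega$. The walk $\omega_k$ leaves the first row at $(1,\sigma_k)$ and reaches the last column at $(\tau_k,n)$. We assume that the pieces between these two points are pairwise disjoint. We number the walks from north-east to south-west, so that $\sigma_1>\dots>\sigma_r$ and $\tau_1<\dots<\tau_r$. The points shared by two walks are then the $(1,j)$ with $j\le\sigma_2$ and the $(i,n)$ with $i\ge\tau_2$. A row is \emph{occluded} if it contains fewer than $r$ points of $W$.

\begin{condition}[Nesting]\label{nest}
No left turn $u$ and right turn $q$ of the walks satisfy $u\succ q$.
\end{condition}

\begin{condition}[Minimal overlap]\label{overlap}
Every right turn $(i,j)$ with $i>1$ and $j<n$ satisfies $i\le\tau_2$ and $j>\sigma_2$.
\end{condition}

\begin{condition}[Non occlusion]\label{occl}
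Every row contains at least $r$ points of $\Omega$. Every column contains at least $r$ points of $\Omega$ outside the occluded rows.
\end{condition}

\begin{proposition}\label{general}
Under Conditions~\ref{nest}--\ref{occl}, every generic matrix of rank $r$ is recovered exactly and stably at level $4r+1$.
\end{proposition}

The observed blocks come from the following remark.

\begin{lemma}\label{rect}
If $(a,b)$ and $(a',b')$ are turns with $a\le a'$ and $b\ge b'$, then $(a,b')$ and $(a',b)$ belong to $W$.
\end{lemma}

\begin{proof}
Suppose that $(a,b')$ lies neither on the horizontal run at $(a,b)$ nor on the vertical run at $(a',b')$. Then the first run begins at a left turn $u$ to the right of $(a,b')$, and the second begins at a right turn $q$ below $(a,b')$. So $u\succ q$, which is excluded. For $(a',b)$, argue in the same way with the end of the vertical run at $(a,b)$ and the end of the horizontal run at $(a',b')$.
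\end{proof}

For $\sigma_2\le j<n$, let $h_k(j)$ be the row in which $\omega_k$ passes from column $j$ to column $j+1$. These $r$ rows are distinct. Call their set $H_j$.

\begin{lemma}\label{sweep}
For $\sigma_2<j<n$, the sets $H_{j-1}$ and $H_j$ are joined by a chain of sets of $r$ rows, each linked to the next in degree $1$.
\end{lemma}

\begin{proof}
The walks are disjoint in column $j$, so $h_k(j-1)\le h_k(j)<h_{k+1}(j-1)$. Replace $h_\ell(j-1)$ by $h_\ell(j)$ for $\ell=1,\dots,r$ in turn. Consider a replacement that changes the set, from $a=h_\ell(j-1)$ to $a'=h_\ell(j)>a$. Then $\omega_\ell$ turns right at $(a,j)$ and left at $(a',j)$. Put $c_\ell=j$, and choose one turn $(a_k,c_k)$ on each other walk:
\begin{itemize}
\item for $k<\ell$, the end of the run that passes from column $j$ to $j+1$, so that $a_k=h_k(j)$ and $c_k>j$;
\item for $k>\ell$, the beginning of the run that passes from column $j-1$ to $j$, so that $a_k=h_k(j-1)$ and $c_k<j$.
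\end{itemize}
We claim that $c_1>\dots>c_r$. If $c_k\le c_{k+1}$, then $k+1<\ell$ or $k>\ell$.

If $k+1<\ell$, Condition~\ref{nest} with $q=(a,j)$ makes $\omega_k$ descend in column $c_k$ at least to row $a$. It then meets $\omega_{k+1}$ at $(a_{k+1},c_k)$. But $1<a_{k+1}<a\le\tau_2$ by Condition~\ref{overlap}, so this point is not shared.

If $k>\ell$, Condition~\ref{nest} with $u=(a',j)$ makes the vertical run of $\omega_{k+1}$ in column $c_{k+1}$ begin in row $a'$ or higher. It then meets $\omega_k$ at $(a_k,c_{k+1})$, which is in neither the first row nor the last column. This is again impossible.

So Lemma~\ref{rect} applies to any two of the $r+1$ turns. They span an observed block, with rows $a,a'$ and $a_k$ $(k\ne\ell)$ and with columns $c_1,\dots,c_r$. This block links the sets before and after the replacement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{general}]
Let $R$ be the union of the $H_j$, and let $C$ be the set of columns that carry a vertical run. Both have at least $r$ elements. By Condition~\ref{overlap}, every horizontal run lies in row $1=h_1(\sigma_2)$ or ends to the right of column $\sigma_2$. Hence it lies in a row of $R$.

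Every column $j\in C$ has $r$ observed positions in $R$. For $j\ge\sigma_2$, take the rows $H_j$, or $H_{n-1}$ if $j=n$. For $j<\sigma_2$, Condition~\ref{overlap} gives $j=\sigma_k$ for some $k$, and we take the rows $H_{\sigma_2}$. Indeed, each $\omega_l$ with $l\ge2$ descends in column $\sigma_l$ to row $h_l(\sigma_2)$ and then runs east past column $\sigma_2$. So $(h_l(\sigma_2),\sigma_k)$ lies on $\omega_k$ if $l\le k$, and on $\omega_l$ if $l>k$.

By Lemmas~\ref{sweep} and~\ref{link}, $R\times C$ is known in degree $r+1$. Let $R'$ consist of $R$ and the rows that are not occluded. We apply Corollary~\ref{block} three times.
\begin{itemize}
\item A row of $R'\setminus R$ has $r$ points of $W$, all on vertical runs. So $R'\times C$ is known in degree $2r+1$.
\item Every column has $r$ observed positions in $R'$. So $R'\times[n]$ is known in degree $3r+1$.
\item Every row has $r$ observed positions. So $[m]\times[n]$ is known in degree $4r+1$.
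\end{itemize}
Lemma~\ref{stable} concludes.
\end{proof}

The stability constant can be read off the proof. By Cramer's rule, the entries of $UU_I^{-1}$ are ratios of $r\times r$ minors of $X_0$, and the congruences along a chain are only added to one another. So for fixed $r$, a fixed upper bound on the entries and a fixed lower bound on these minors in absolute value, $\gamma$ is polynomial in $m$ and $n$.

\subsubsection{\label{compare}The case of $C(r)$-graphs}

To deduce Theorem~\ref{main}, it remains to compare the hypotheses. The walks of~\cite{Cosse} are staircases that share runs in the first row and the last column, as in the figures there. They are required to be more than $r$ apart, which can only apply away from the shared runs.

Genericity appears in the abstract of~\cite{Cosse} but not in its Proposition~2. It cannot be dropped: an unobserved entry that is the only nonzero entry of its row and of its column cannot be recovered.

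\paragraph{Nested steps and connection.}
These two conditions of~\cite{Cosse} concern a step, with right turn $p$, and a lower walk. We impose them for every such pair. The step is \emph{nested} if the part of the lower walk south-west of $p$ is one vertical piece followed by one horizontal piece. Otherwise the \emph{connection condition} requires this part to be vertical, horizontal, vertical, horizontal, with the second vertical piece in the column where the step begins. In both cases,
\begin{equation}\label{star}
\text{every right turn $q$ with $p\succ q$ is in the column where the step begins.}
\end{equation}
A left turn $u\succ q$ would begin a step that violates~\eqref{star}. So Condition~\ref{nest} holds.

\paragraph{Overlap.}
Condition~\ref{overlap} holds in the staircase figures of~\cite{Cosse}. In general it follows from the assumption there that the overlap is minimal. Given the separation, we take this to mean that $\tau_k-\tau_{k-1}=r+1$ for $k\ge3$.

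Let $(i,j)$ be a right turn of $\omega_k$ with $i>1$ and $j<n$. Applying~\eqref{star} to the first step of $\omega_1$ gives $j\ge\sigma_1>\sigma_2$. Suppose $i>\tau_2$, so that $k\ge3$. By~\eqref{star}, the last step of $\omega_1$ begins in column $j$, and $\omega_{k-1}$ has no right turn strictly between columns $j$ and $n$. So $\omega_{k-1}$ passes through $(\tau_{k-1},j)$, and $\tau_{k-1}<i<\tau_k$. This puts $\omega_{k-1}$ and $\omega_k$ at distance at most $r$, a contradiction.

\paragraph{Non occlusion.}
In~\cite{Cosse}, further walks are added to give back the entries that rows and columns lose to the overlaps. We read this as Condition~\ref{occl}: as in Figure~8 there, the entries that repair a column do not lie in rows that need repair themselves. Some proviso of this kind is necessary. For $r=3$, the boundary of a $4\times4$ array together with $(2,3)$ and $(3,2)$ has three entries in every row and column, but only $14$ entries for $15$ degrees of freedom. If the repairs are instead made in successive layers, each further layer is one more use of Corollary~\ref{block} and adds $r$ to the level.

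\medskip
With this reading, $C(r)$-graphs satisfy Conditions~\ref{nest}--\ref{occl}, and Theorem~\ref{main} follows from Proposition~\ref{general}.

\paragraph{Why all pairs of walks are needed.}
The connection condition of~\cite{Cosse} mentions both an arbitrary lower walk and the adjacent one. If it is imposed only on adjacent walks, the theorem is false. The array on the left shows three walks, with $*$ for shared points. Every step is nested in all lower walks or satisfies the connection condition with the adjacent lower walk.
\[
\begin{array}{cccccc}
{*}&{*}&1&\cdot&\cdot&\cdot\\
3&2&1&1&\cdot&\cdot\\
3&2&2&1&\cdot&\cdot\\
3&\cdot&2&1&1&\cdot\\
3&\cdot&2&2&1&\cdot\\
3&\cdot&\cdot&2&1&1\\
3&3&3&2&\cdot&1\\
\cdot&\cdot&3&2&2&1\\
\cdot&\cdot&3&\cdot&2&{*}\\
\cdot&\cdot&3&3&3&{*}
\end{array}
\qquad\qquad
\begin{pmatrix}
1&1&0&1&?\\
0&0&1&0&?\\
1&z&0&1&-1\\
1&0&0&w&1\\
?&0&1&0&0\\
?&1&0&-1&1
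\end{pmatrix}
\]
Delete rows $1$ and $9$, then column $2$, then rows $2$ and $3$. Each of these lines has exactly three entries when it is deleted. What remains is the pattern on the right, with $24=3(6+5-3)$ observed entries.

For the data shown, the upper left and lower right $4\times4$ minors are $\pm(z-1)(w-1)$ and $\pm(z+1)(w+1)$. They have two transversal common zeros, $(1,-1)$ and $(-1,1)$. At each zero, the three middle columns are independent on the first four rows and on the last four rows. The outer columns can therefore be completed in their span, which gives two completions of rank $3$.

Both completions persist for nearby data. For almost all such data both are generic, since the non-generic matrices form a set of dimension less than $24$. For almost all values on the deleted lines, both then extend to generic completions of the whole array. Finally, dilate the array by a factor $4$ and add the two non occlusion segments. This provides the separation and only inserts lines with exactly three entries, so uniqueness still fails.

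\section{Connections with existing work}

\subsection{\label{random}(Pseudo-)random sampling and incoherence}

Nuclear norm minimization recovers incoherent matrices from random samples~\cite{CT} and from the edges of good expanders~\cite{BJ}. These results use a much smaller program than~\eqref{sdp}. Proposition~\ref{general} needs no incoherence, but it applies only to structured patterns, and its stability constant degrades when a minor of $X_0$ is small.

\subsection{\label{algebraic}Deterministic and algebraic constructions}

The patterns, the statements, and the plan of placing each $Y_p$ in a truncated ideal are due to Cosse~\cite{Cosse}. Cosse and Demanet~\cite{CD} proved that trace minimization at level $2$, in the variables of the factors, is exact and Lipschitz stable in rank one. Their level already does not depend on the length of the propagation. They construct a dual certificate, whereas Lemma~\ref{stable} argues directly on the moment matrix.

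Solving for entries by means of minors is studied by Kir\'aly, Theran and Tomioka~\cite{KTT}. The linear algebra behind Lemma~\ref{link} is also known. Jacobs~\cite{Jacobs} recovers a column space from the linear relations given by observed submatrices, and Bishop and Yu~\cite{BY} complete positive semidefinite matrices from chains of overlapping blocks. Related criteria appear in~\cite{PBN}. What we add is that nested staircases contain such a chain, and that the chain costs only $r$ in degree.

Families of non-intersecting lattice paths are classical in the study of determinantal ideals~\cite{HT}. For bases of the determinantal matroid, unique completability, and the deletion of lines with $r$ entries, see~\cite{NT}. The example of Section~\ref{compare} is built around the $4\times4$ pattern with missing diagonal, whose rank $2$ completions are well known to solve a quadratic equation; see~\cite{BBS}.

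\end{document}
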